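# Lossy detection with sparse measurements: Sharp approximation thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Achievable rates for detection from sparse measurements are usually derived for a randomly drawn network and expressed through a single measurement. We determine what these two simplifications cost in the worst case over measurement functions. For i.i.d. inputs, finite alphabets and arbitrary memoryless noise, we give a single-measurement upper bound on the mutual information of every network. A large random regular network of the same rate attains at least the fraction $1-1/e$ of this bound. For uniform binary inputs and Hamming distortion $D\to0$, a second bound determines the measurement capacity within a factor $(1+o(1))\ln(1/D)$. Both factors are optimal among all algorithms, whatever their running time. Even for noiseless measurements of uniform bits, no algorithm approximates the optimal information within a factor below $e/(e-1)$, or the capacity within a factor below $\ln(1/(2D))/(1-2D)$. These impossibility results range over measurement functions of all finite arities and output alphabets, and use the undecidability theorem behind the refutation of the Aldous–Lyons conjecture.

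## I. INTRODUCTION

In sensor networks, group testing and pooled genetic screening, many discrete inputs must be recovered from measurements that each involve only a few of them. The measuring device is given, and the designer chooses which inputs go to which measurement. Rachlin, Negi and Khosla [2] treated this choice as the choice of a code and obtained achievable rates by random coding. Narayanaswamy, Negi and Khosla [1] studied location-regular networks, in which all inputs are measured equally often, with arbitrary measurement functions and noise. Their achievable rate concerns a random network and is a calculation on one measurement.

Two questions follow. How much better than a random regular network can the best network be? How closely can a calculation on one measurement, or any algorithm at all, estimate the performance of the best network? We show that the two questions have the same worst-case answer.

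Earlier work evaluates random ensembles [1], [2], exactly so under a convexity hypothesis [3], or proves converses by revealing some inputs to the decoder [4]. The constant $1-1/e$ is familiar from submodular maximization [5], sensor selection [6] and independent rounding [7]. Those arguments already give this guarantee for independently drawn measurements, but they compare with an unknown optimum. We compare regular networks with an explicit formula. Our impossibility results parallel Feige's complexity thresholds for covering problems [8], whose idea of coordinated partitions we borrow. Here, however, an instance describes just one measurement, the network size is unlimited, and the obstruction is undecidability. Uncomputable capacities are known in other models [9], [10]. Like [10], we start from the permutation tests of Bowen, Chapman, Lubotzky and Vidick [11], [12]. These give a small gap, which we must enlarge until it meets the guarantee for random networks.

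The model has $k$ i.i.d. inputs with law $P$ and $n$ measurements, and its rate is $k/n$. Each measurement passes $c$ distinct inputs through a channel $W$. Let $I^*(R)$ be the supremum of the mutual information per input over networks of rate at least $R$, and let $C(D)$ be the capacity at Hamming distortion $D$. The subscript "reg" restricts to location-regular networks. Section II gives the details.

Consider one measurement, with i.i.d. inputs $Z=(Z_1,\dots,Z_c)$ and output $Y$. Pass each $Z_l$ independently through the same *side-information channel* $S$, obtaining $S_l$. Put

$$H_S=H(Z_1\mid S_1),\qquad J_S=I(Z;Y\mid S_1,\dots,S_c),$$

$$U(R)=\inf_S\,\bigl[H(P)-H_S+J_S/R\bigr].$$

A quantity $F$ can be *$\rho$-approximated* if some algorithm, given an instance with rational probabilities, outputs a rational $A$ with $F\le A\le\rho F$.

**Theorem 1.1: The threshold for information.** *Let all alphabets be finite.*

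*(a) For every $R>0$ we have $I^*(R)\le U(R)$, and the random regular network of degree $d$ satisfies*

$$\liminf_{k\to\infty}\tfrac1k\,\mathbb E\,I(V;Y)\ \ge\ (1-e^{-dR/c})\,U(R).$$

*In particular, at $R=c/d$,*

$$(1-1/e)\,U(R)\le I^*_{\rm reg}(R)\le I^*(R)\le U(R).$$

*(b) Given $(P,W,d)$, both $I^*(c/d)$ and $I^*_{\rm reg}(c/d)$ can be $\rho$-approximated for every $\rho>e/(e-1)$. Neither can be for $\rho<e/(e-1)$, even if the inputs are uniform bits and $W$ is noiseless.*

For uniform bits and $0<D\le10^{-4}$, let $h$ be the binary entropy function and define

$$g_D(x)=\max\Bigl\{0,\ x-h(D),\ \tfrac13\bigl(x-h(12D^2)\bigr)\Bigr\},$$

$$C_{UB}(D)=\min\Bigl\{2c,\ \inf_{S:\,g_D(H_S)>0}\frac{J_S}{g_D(H_S)}\Bigr\}.$$

If $W$ is unchanged by complementing all $c$ inputs, set $C_{UB}(D)=0$ instead.

**Theorem 1.2: The threshold for capacity.** *Let the inputs be uniform bits.*

*(a) For $0<D\le10^{-4}$, every $W$, and $\Gamma(D)=\ln\frac1D+2\ln\ln\frac1D+15$,*

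$$C_{UB}(D)/\Gamma(D)\le C_{\rm reg}(D)\le C(D)\le C_{UB}(D).$$

*If $D$ is rational, both capacities can be $\rho$-approximated for every $\rho>\Gamma(D)$.*

*(b) Fix any $D\in(0,1/2)$. Neither capacity can be $\rho$-approximated for*

$$\rho<\frac{\ln(1/(2D))}{1-2D},$$

*even if $W$ is noiseless.*

**Interpretation of the result**: The term $J_S$ is what one measurement adds to partial knowledge of its inputs, and $H_S$ is what remains unknown about each input. A nonlinear measurement may use some inputs to decide which other inputs it reports. Measurements that share inputs can then coordinate their reports, whereas random measurements repeat one another as in coupon collecting. The positive results say that this repetition is the worst that can happen. The negative results say that no algorithm can tell whether a network avoiding it exists.

Section II specifies the model, Section III proves the theorems, and Section IV draws consequences for random networks and pooling designs.

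## II. MODEL DESCRIPTION

### A. Problem Statement

**Model**: The inputs $V=(V_1,\dots,V_k)$ have law $P$ with full support on a finite set $\mathcal V$. A network is a list of $n$ ordered $c$-tuples, each consisting of distinct inputs. A tuple with value $z$ produces an output in a finite set with law $W(\cdot\mid z)$. The outputs are independent given $V$, and $Y$ now denotes all of them. Thus $W$ combines the measurement function $\Psi$ with the noise. A location-regular network uses every input $d$ times and has rate $c/d$. Entropies are in bits.

**Random networks**: Let $c$ divide $k$. A *layer* is a uniformly random ordering of the inputs, cut into $k/c$ consecutive tuples. The random regular network of degree $d$ consists of $d$ independent layers, as in Gallager's ensemble [13].

**Decoder**: We allow any decoder that knows the network, whereas [1] uses maximum likelihood. Distortion is the fraction of wrongly decoded inputs. The capacity $C(D)$ is the supremum of the $R$ for which there are networks with $k\to\infty$ and $k/n\ge R$ whose distortion is below $D$ with probability tending to one. It is zero if there is no such $R$. One finite network with expected distortion below $D$ suffices to achieve its rate, since we can take many disjoint copies.

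### B. Side information

A side-information channel with finitely many outputs induces a law $\pi$ of the posterior distribution of an input, and $\pi$ has mean $P$. Conversely, every finitely supported $\pi$ with mean $P$ arises this way. Write $\iota(\mu)$ for the mutual information across $W$ under input law $\mu$. Then $H_S$ and $J_S$ equal

$$H_\pi=\int H(p)\,d\pi(p),\qquad J_\pi=\int\iota(p_1\otimes\dots\otimes p_c)\,d\pi^{\otimes c}.$$

We use these formulas for arbitrary $\pi$.

## III. ANALYSIS

**Outline**: Section III-A proves the upper bounds. Section III-B shows that the same formulas control the rate at which a random network removes entropy. Section III-C turns a permutation test into a combinatorial obstruction to coordination. Section III-D builds measurement functions from this obstruction, and Section III-E completes the reduction.

### A. Upper bounds from one measurement

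**Information**: Give every input independent side information through $S$. The outputs are independent given $V$, so

$$I(V;Y)\le I(V;S^k)+\sum_{u=1}^nI(V;Y_u\mid S^k)=k\bigl(H(P)-H_S\bigr)+nJ_S.\tag{1}$$

This proves $I^*(R)\le U(R)$.

**Distortion**: Let the inputs be uniform bits, let $D\le10^{-4}$, and take networks achieving a rate $R>0$ at distortion $D$. Fano's inequality and (1) give $J_S\ge R(H_S-h(D))$.

Now superpose three independently and uniformly relabelled copies of such a network, decode each, and take majorities. Given $V$, the three decodings are independent. The error probability of each is constant on the zeros of $V$ and constant on its ones. With probability tending to one, both classes have size $k/2+o(k)$ and the conditional expected distortion is at most $D+o(1)$. Each copy then errs at any given position with probability at most $2D+o(1)$. The majority has expected distortion at most $12D^2+o(1)$, so

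$$3J_S\ge R\bigl(H_S-h(12D^2)\bigr).$$

At least $k-cn$ inputs are unmeasured, which forces $R\le c/(1-2D)\le2c$. Finally, if $W$ is invariant under complementation, every decoder has distortion at least $1/2$ with probability at least $1/2$. Hence $C(D)\le C_{UB}(D)$.

**Evaluating the bounds**: Round posteriors to a fine grid, at random and preserving their means. This changes $H_\pi$ and $J_\pi$ by an explicit amount that vanishes with the mesh. Extrema of explicit continuous functions of $(H_\pi,J_\pi)$, over $\pi$ with mean $P$, are therefore computable to any accuracy. This covers $U(R)$, which is positive unless $W$ is constant.

For bits and nonconstant $W$, the condition $H_\pi>0$ implies $J_\pi>0$, because with positive probability all $c$ posteriors have full support. By compactness, the computable number

$$j_0=\min_\pi\bigl[J_\pi+(h(12D^2)-H_\pi)_+\bigr]$$

is positive. We have $J_\pi\ge j_0$ wherever $g_D(H_\pi)>0$. The infimum defining $C_{UB}$ is thus the reciprocal of $\max_\pi g_D(H_\pi)/\max\{J_\pi,j_0\}$, and is positive and computable. The algorithmic claims in both theorems now follow from their displayed inequalities.

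### B. Random regular networks

**Revealing a few inputs**: We use the pinning argument of [14], [15]. Let $T_0=\lceil\log\log k\rceil$, choose $T$ uniformly from $\{0,\dots,T_0-1\}$, and reveal $T$ independently and uniformly chosen inputs. Let $\omega_j$ consist of these positions and values, together with the tuples and outputs of the first $j$ measurements. Put

$$x_j=\tfrac1kH(V\mid\omega_j),\qquad \bar x_j=\tfrac1k\sum_iH(V_i\mid\omega_j).$$

Both sequences are nonincreasing, and $x_j\le\bar x_j$. Given $R>0$, write $x(t)$ and $\bar x(t)$ for their values at $j=\lfloor tk/R\rfloor$. Limits are taken as $k\to\infty$ with $P,W,d,R$ fixed.

**Lemma 3.1:** *Let $g$ be nonnegative, nondecreasing, convex and Lipschitz, with $J_S\ge Rg(H_S)$ for every $S$. Then, for $0\le s\le t\le dR/c$,*

$$x(s)-x(t)\ge(t-s)\,g(\bar x(t))-o(1).\tag{2}$$

*Proof.* Let $F_j$ be the set of inputs still unused in the layer that receives measurement $j+1$. Let $\pi_j$ be the empirical law of their posterior marginals given $\omega_j$. We first show that

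$$\bar x_{j+1}\le\mathbb E H_{\pi_j}.\tag{3}$$

After step $j+1$, choose a uniform input $i$. Delete the measurement of the current layer that contains $i$, or its last measurement if none does. The remaining partial layer, together with $i$, has a permutation-invariant law and is independent of the earlier layers and the revealed positions. It is therefore distributed as the partial layer after step $j$ together with a uniform element of $F_j$. Deleting a measurement can only increase the conditional entropy of $V_i$. This proves (3).

Next fix the network. Let $\phi(m)$ be the conditional entropy of a uniformly chosen input, given the first $j$ outputs and $m$ uniformly chosen inputs. Take $c$ independent uniform positions. By the chain rule, the expected divergence between their joint posterior and the product of its marginals is

$$\sum_{l=1}^{c-1}\mathbb E\,[\phi(T)-\phi(T+l)]\le c^2\log|\mathcal V|/T_0.$$

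Put $\eta=T_0^{-1/(2c)}$. If $|F_j|\ge\eta k$, choosing instead distinct positions in $F_j$ multiplies this bound by at most $(2/\eta)^c$, so it remains $o(1)$. Pinsker's inequality and the uniform continuity of $\iota$ give

$$k(x_j-x_{j+1})=\mathbb EJ_{\pi_j}+o(1),$$

uniformly over these $j$. Here we also used that sampling from $F_j$ with and without replacement differ by $o(1)$.

The set $F_j$ is independent of $V$. By the law of large numbers, the mean of $\pi_j$ is within $o(1)$ of $P$ in expectation. Mixing in one atom, with weight of the order of this discrepancy, makes the mean exactly $P$. This changes $H_{\pi_j}$ and $J_{\pi_j}$ by $o(1)$ in expectation. The hypothesis, Jensen's inequality and (3) now yield

$$k(x_j-x_{j+1})\ge Rg(\bar x_{j+1})-o(1).$$

Only $o(k)$ steps have $|F_j|<\eta k$, and at those steps $x_j\ge x_{j+1}$. Summing proves (2). ∎

**Exponential decay**: Suppose that $g(x)\ge\lambda(x-\theta)$ with $\lambda>0$. On an interval of length $\delta$, (2) gives $x(s+\delta)-\theta\le(x(s)-\theta)/(1+\lambda\delta)+o(1)$. Iterating and then letting $\delta\to0$ gives

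$$x(t)-\theta\le e^{-\lambda(t-s)}(x(s)-\theta)_++o(1).\tag{4}$$

By the definition of $U$, we may take $g(x)=(x-H(P)+U(R))_+$. Since $x(0)\le H(P)$ and the revealed inputs carry $o(k)$ bits, (4) proves Theorem 1.1(a).

**Reaching small distortion**: For Theorem 1.2(a) we may assume that $W$ is not invariant under complementation. Take $R=C_{UB}(D)$ and $g=g_D$, and set

$$t_1=\ln\frac1{h(D)},\qquad t_2=t_1+3\ln\frac{8h(D)}D,\qquad t_3=t_2+3.$$

Use $\lceil ct_3/R\rceil$ layers. Two applications of (4) give

$$x(t_1)\le2h(D)+o(1),\qquad x(t_2)\le h(12D^2)+D/4+o(1).$$

For $D\le10^{-4}$ we have $h(12D^2)\le D/8$. Applying (2) on $[t_2,t_3]$ gives

$$\bar x(t_3)\le h(12D^2)+x(t_2)+o(1)\le D/2+o(1).$$

Since $\min\{p,1-p\}\le h(p)/2$, bitwise decoding with the revealed inputs has expected distortion at most $D/4+o(1)$.

**Removing the revealed inputs**: Try all their possible values, obtaining $O(\log k)$ candidates. Move each candidate to a nearest vector of weight $\lfloor k/2\rfloor$. This at most doubles its distortion, up to $o(1)$ in expectation. One further layer will select a nearly best candidate.

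As $W$ is not invariant under complementation, there are an output $y_0$ and a set $A\subseteq[c]$ of odd size with

$$\widehat w=\mathbb E\bigl[W(y_0\mid Z)(-1)^{\sum_{l\in A}Z_l}\bigr]\ne0.$$

For a candidate $v'$, average $\mathbf 1\{Y_u=y_0\}(-1)^{\sum_{l\in A}v'_{u,l}}$ over the new measurements, where $v'_{u,l}$ is its value at the $l$-th input of measurement $u$. Condition on $v'$ and on a nearly balanced $V$ at relative distance $\delta$ from it. The average has mean $\widehat w(1-2\delta)^{|A|}+o(1)$ and variance $O(1/k)$. The mean's leading term is strictly monotone in $\delta$. Chebyshev's inequality and a union bound therefore allow us to select a candidate within $o(1)$ of the best.

The expected distortion is at most $D/2+o(1)$, so some finite regular network has expected distortion below $D$. Since $R\le2c$, its degree is at most $ct_3/R+2\le(c/R)(t_3+4)$. Finally, $h(D)\le2D\ln(1/D)$ gives $t_3+4\le\Gamma(D)$. This proves Theorem 1.2(a).

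### C. Permutation tests and coordination

Let $\Sigma$ consist of the generators of a finitely generated free group and their inverses. Let $\mathbb B_r$ be the set of reduced words of length at most $r$. A *rule* of radius $r_0\ge1$ is a family of accepted subsets of $\mathbb B_{r_0}$. A point of a group action is *legal* if the set of words in $\mathbb B_{r_0}$ that fix it is accepted.

**Fact 3.2** ([11, Theorems 7.3–7.4], [12, Theorem 1.1]): *From a Turing machine $M$ one can compute $\Sigma$ and a rule with the following properties. If $M$ halts, some action on a nonempty finite set has only legal points. Otherwise there is $\lambda>0$ such that, in every finite action, at least a fraction $\lambda$ of the points are illegal.*

The cited results concern a distribution over finitely many such checks. Our rule is the conjunction of these checks.

A *partial action* assigns to each $\sigma\in\Sigma$ an injective partial map of a finite set, with $\sigma^{-1}$ assigned the inverse map. Here legality also requires all words of $\mathbb B_{r_0}$ to be defined at the point. The *lazy walk* stays put with probability $1/2$ and otherwise applies a uniform letter of $\Sigma$.

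**Lemma 3.3:** *If $M$ does not halt, there is $\zeta>0$ such that, for every set $G$ of legal points in any partial action, the lazy walk killed on leaving $G$ has $\ell^2$ operator norm at most $1-\zeta$.*

*Proof.* For nonempty $G'\subseteq G$, let $\partial G'$ be its points with a neighbor outside $G'$. Restrict each generator to $G'$ and complete it to a permutation of $G'$. A point stays legal unless a word of $\mathbb B_{r_0}$ originally carried it to $\partial G'$. Hence $|\partial G'|\ge\gamma|G'|$, where $\gamma=\lambda/|\mathbb B_{r_0}|$.

The rest is Cheeger's argument [16]. For a function $f$ supported on $G$, summing over the level sets of $f^2$ and using Cauchy–Schwarz gives

$$\gamma\|f\|^2\le\sum_{x\in G,\,\sigma}|f(x)^2-f(\sigma x)^2|\le2\sqrt{|\Sigma|}\,\|f\|\Bigl(\sum_{x\in G,\,\sigma}(f(x)-f(\sigma x))^2\Bigr)^{1/2}.$$

The killed walk $K$ is symmetric and positive semidefinite, and the last sum is at most $4|\Sigma|\langle f,(I-K)f\rangle$. So $\zeta=\gamma^2/(16|\Sigma|^2)$ works. ∎

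**Views**: A *view* of radius $r$ is a map $\varphi$ from $\mathbb B_r$ to a set of names. Its *root* is $\varphi(1)$, and its *pattern* is the partition of $\mathbb B_r$ by equality of names. Its shift by a word $a$ is $(a\varphi)(w)=\varphi(wa)$. The view is *valid* if:

1. $\varphi(w)=\varphi(w')$ implies $\varphi(aw)=\varphi(aw')$ whenever these are defined;
2. $\{w\in\mathbb B_{r_0}:\varphi(wa)=\varphi(a)\}$ is accepted whenever $|a|+r_0\le r$.

Validity depends only on the pattern, and is preserved by shifts and restrictions. In an action with only legal points, every view $\varphi_x(w)=wx$ is valid.

Fix $L$. The *labels* are the $q=(2|\Sigma|)^L$ sequences of length $L$ drawn from $\Sigma$ and $|\Sigma|$ copies of the identity. Let $a_i$ be the product of sequence $i$. For uniform $i$, both $a_i$ and $a_i^{-1}$ have the law of $L$ lazy steps. The $i$-th *window* of a view $\varphi$ of radius $r+L$ is $(a_i\varphi)|_{\mathbb B_r}$.

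Given views $\varphi^1,\dots,\varphi^m$, each pair $(u,i)$ thus has a window and a root $\varphi^u(a_i)$. A window is *popular* if it occurs with at least $\varepsilon q$ different labels. In a finite action with one view per point, every window occurs with all $q$ labels. The next lemma shows that almost none of this survives when $M$ does not halt.

**Lemma 3.4:** *Suppose that $M$ does not halt, and let $0<\varepsilon<1$. There are $L,r$ such that, for any valid views $\varphi^1,\dots,\varphi^m$ of radius $r+L$, at most $\varepsilon mq$ pairs $(u,i)$ have both a popular window and a root shared by at most $q/\varepsilon$ pairs.*

*Proof.* Choose $L$ with $(1-\zeta)^L<\varepsilon^2/2$. Put $\ell=L+r_0$ and $r=\ell\bigl(1+\lceil4|\mathbb B_\ell|^2/\varepsilon^3\rceil\bigr)$. Suppose the conclusion fails. The set $\mathcal P$ of popular windows has size at most $m/\varepsilon$, and its members have at least $\varepsilon^2m$ distinct roots.

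*Choosing a scale.* Let $\mathcal Q$ consist of the views $(a\psi)|_{\mathbb B_{r-\ell}}$ with $\psi\in\mathcal P$ and $a\in\mathbb B_\ell$. Let $N_s$ count their distinct restrictions to $\mathbb B_s$. This sequence is nondecreasing and bounded by $|\mathbb B_\ell|m/\varepsilon$. Hence some $s\ge0$ with $s+\ell\le r-\ell$ satisfies

$$N_{s+\ell}-N_s\le\frac{\varepsilon^2m}{4|\mathbb B_\ell|}.$$

Let $X$ be the set of restrictions to $\mathbb B_s$. Call a member *ambiguous* if it has more than one extension among the restrictions to $\mathbb B_{s+\ell}$. Ambiguous members have at most $2(N_{s+\ell}-N_s)$ extensions in total.

Write $x(\psi,a)=(a\psi)|_{\mathbb B_s}$. Call $\psi\in\mathcal P$ *clean* if $x(\psi,a)$ is unambiguous for all $a\in\mathbb B_\ell$. For unclean $\psi$, the view $x(\psi,1)$ is determined by some $a\in\mathbb B_\ell$ and an extension of an ambiguous member. There are at most $\varepsilon^2m/2$ such possibilities. Therefore

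$$\mathcal H=\{x(\psi,1):\psi\text{ clean}\}\quad\text{satisfies}\quad|\mathcal H|\ge\varepsilon^2m/2.$$

*Building a partial action.* For unambiguous $x$ with extension $\tilde x$, put $\sigma x=(\sigma\tilde x)|_{\mathbb B_s}$. Keep this arrow only if $\sigma x$ is an unambiguous member of $X$ and $\sigma^{-1}(\sigma x)=x$. The kept arrows form a partial action. For clean $\psi$ they satisfy $\sigma x(\psi,a)=x(\psi,\sigma a)$ whenever $a,\sigma a\in\mathbb B_\ell$.

Let $|a|\le L$ and $|w|\le r_0$. By the first validity condition, $x(\psi,wa)=x(\psi,a)$ if and only if $\psi(wa)=\psi(a)$. By the second, all points of

$$G=\{x(\psi,a):\psi\text{ clean},\ |a|\le L\}$$

are legal.

*Counting walks.* Let $\mathcal Z$ consist of the views $\varphi^u|_{\mathbb B_s}$ that lie in $G$, so $|\mathcal Z|\le m$. If a clean $\psi$ is the $i$-th window of $\varphi^u$, then $x(\psi,a_i^{-1})=\varphi^u|_{\mathbb B_s}$. By popularity, an $L$-step lazy walk from any point of $\mathcal H$ stays in $G$ and ends in $\mathcal Z$ with probability at least $\varepsilon$. Lemma 3.3 gives

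$$\varepsilon|\mathcal H|\le(1-\zeta)^L\sqrt{|\mathcal H|\,m}.$$

Thus $\varepsilon^2/\sqrt2\le(1-\zeta)^L$, a contradiction. ∎

### D. The measurement functions

From now on the inputs are uniform bits and $0<\varepsilon<1/8$ is rational.

**Probes**: A *block* is an ordered list of $B$ distinct inputs. A *probe* is a valid view of radius $r+L$ whose names are pairwise disjoint blocks. Each of its windows is an array $\Theta:\mathbb B_r\times[B]\to[k]$ of inputs, with value $V_\Theta$. Fix a function $f$ from $\{0,1\}^{\mathbb B_r\times[B]}$ to the labels.

For each label $i$, with window $\Theta$, the probe outputs the value of the root block of $\Theta$ if $f(V_\Theta)=i$, and an erasure otherwise. We say that the inputs of the block are then *reported*. Given its pattern, a probe computes a fixed function of the bits it reads.

Place $m$ probes arbitrarily on $k$ inputs. Different probes may use overlapping blocks. An *incidence* at input $v$ is a triple $(u,i,j)$ such that $v$ is entry $j$ of the root block of window $i$ of probe $u$. Let $n_v$ count these incidences, and call $v$ *light* if $n_v\le q/\varepsilon$.

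Two windows are *close* if their arrays of inputs agree in at least $(1-\varepsilon)B$ columns. An incidence is *coordinated* if windows close to its own occur with at least $2\varepsilon q$ different labels.

**Lemma 3.5:** *Given $\varepsilon,L,r$, there are $B\ge q/\varepsilon$ and $f$ with the following property. For any placement of probes, put $\alpha=mB/k$, and let $\kappa qk$ be the number of coordinated incidences at light inputs. With $p_0=e^{-\alpha}-3\varepsilon-\kappa$,*

$$I(V;Y)/k\le1-p_0+\alpha\varepsilon,$$

*and every decoder has expected distortion at least $p_0/2-\sqrt{\alpha\varepsilon}$.*

*Proof.* Put $Q=\lfloor q/\varepsilon\rfloor$. For at most $Q$ windows $\Theta_l$ and labels $i_l$, consider

$$p(f)=\Pr_V\{f(V_{\Theta_l})\ne i_l\text{ for every }l\}.$$

Choose $f$ uniformly at random. Changing it at $z$ changes $p(f)$ by at most $c_z=\sum_l\Pr(V_{\Theta_l}=z)$. Each window contains $B$ distinct inputs, so $\sum_zc_z^2\le Q^22^{-B}$. McDiarmid's inequality [17] gives

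$$\Pr_f\{p(f)<\mathbb E_fp(f)-\varepsilon\}\le\exp(-2\varepsilon^22^B/Q^2).$$

Up to renaming inputs, there are only $\exp(O(B\log B))$ configurations of windows and labels. For large $B$, one $f$ therefore satisfies $p(f)\ge\mathbb E_fp(f)-\varepsilon$ for all of them. We also require $B\ge q/\varepsilon$ and $Q^22^{-\varepsilon B/2}\le\varepsilon$.

If two windows are not close, equality of their values imposes an equation between distinct inputs in each of more than $\varepsilon B$ columns. Different columns of one window use different inputs, so these equations have rank at least $\varepsilon B/2$ over $\mathbb F_2$. Thus, among the windows at a light input $v$, equal values imply closeness except with probability $\varepsilon$.

Outside this exceptional event, group the uncoordinated incidences at $v$ by the values of their windows. Each group has fewer than $2\varepsilon q$ distinct labels. A random $f$ acts independently on different groups, and $1-y\ge e^{-y/(1-2\varepsilon)}$ for $0\le y\le2\varepsilon$. It therefore avoids all these labels with probability at least

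$$\exp\Bigl(-\frac{n_v}{q(1-2\varepsilon)}\Bigr)\ge e^{-n_v/q}-\varepsilon.$$

Each of the $n_v'$ coordinated incidences reports $v$ with probability $1/q$ under a random $f$. For our fixed $f$ we conclude that

$$\Pr(v\text{ is unreported})\ge e^{-n_v/q}-3\varepsilon-n_v'/q.$$

For inputs that are not light, this holds without the last term, because $e^{-n_v/q}\le\varepsilon$. Since $\sum_vn_v=\alpha qk$, Jensen's inequality shows that the expected unreported fraction is at least $p_0$.

The positions of the erasures take at most $mq\le\alpha\varepsilon k$ bits to describe, and they determine the reported set. Hence

$$I(V;Y)=H(Y)\le\alpha\varepsilon k+\mathbb E\,\#\{\text{reported inputs}\},$$

which proves the information bound. Put $p_v=\Pr(V_v=1\mid Y)$. The last display and subadditivity of $H(V\mid Y)$ imply

$$\mathbb E\sum_{v\text{ unreported}}(1-h(p_v))\le\alpha\varepsilon k.$$

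Use $1-h(p)\ge(p-1/2)^2$ and Cauchy–Schwarz to obtain the distortion bound. ∎

**One function for all patterns**: Call $(L,r,B,f)$ a *parameter choice*. Let $\mathcal T$ be the set of valid patterns of radius $r+L$. If it is empty, then $M$ does not halt, so assume it is not. Put

$$\Delta=|\mathbb B_{r+L}|,\quad N_0=\lceil|\mathcal T|\Delta/\varepsilon\rceil,\quad N=N_0+|\mathcal T|,\quad\beta=N_0B,\quad d=N\Delta B.$$

For a list $\tau\in\mathcal T^N$ and an integer $R\ge(1+\varepsilon)\beta$, define a function $\Psi_{\tau,R}$ of arity $c=dR$. It applies probes with patterns $\tau_1,\dots,\tau_N$ to disjoint groups of its arguments, outputs all their results, and ignores its remaining arguments. Its truth table is computable from these data.

**Proposition 3.6:**

*(i) If $M$ halts, then for every parameter choice and every such $R$, some $\Psi_{\tau,R}$ has a location-regular network of rate $R$ that recovers a fixed fraction $\beta/R$ of the inputs exactly.*

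*(ii) If $M$ does not halt, there is a parameter choice such that, for all $\tau,R$ and $\alpha>0$, every network for $\Psi_{\tau,R}$ with $n\beta/k\le\alpha$ has*

$$I(V;Y)/k\le1-e^{-\alpha}+O((1+\alpha)\sqrt\varepsilon)$$

*and expected distortion at least $e^{-\alpha}/2-O((1+\alpha)\sqrt\varepsilon)$. The implied constants are absolute.*

*Proof.* (i) Take an action $X$ with only legal points. By taking copies, assume $|X|\ge d$. Give each point a block, and place the probe $\varphi_x$ at each $x$. For any point $y$ and label $i$, the $i$-th window of the probe at $a_i^{-1}y$ is $\varphi_y|_{\mathbb B_r}$. Whatever label $f$ assigns to this window, the block of $y$ is reported.

It remains to pack the probes into measurements. Choose $\tau$, using only patterns present in $X$, so that a pattern of frequency $\nu$ occurs at least $\lceil N_0\nu\rceil$ times. A *batch* consists of $N_0$ copies of $X$ and a table with $|X|$ rows and $N$ columns. Put each probe of the batch in its own cell, in a column $l$ whose $\tau_l$ is its pattern. Fill the other $|\mathcal T||X|$ cells with probes of the required patterns on new blocks. This uses at most $\varepsilon N_0|X|$ new blocks.

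Take $N$ disjoint batches. Measurement $(u,b)$ takes its $l$-th probe from cell $(u,l)$ of batch $b+l \pmod N$, so its probes are disjoint. These $n=N|X|$ measurements recover $\beta n$ inputs and read at most $(1+\varepsilon)\beta n$ inputs. Add unread inputs until $k=Rn$.

Each input is read at most $\Delta\le d$ times. To make the network regular, take two copies of it. List the inputs of one copy, repeating each consecutively as often as its degree falls short of $d$. Deal this list cyclically to the ignored arguments of the $n$ measurements of the other copy, and vice versa. The counts match because $dk=cn$. No measurement receives an input twice, because $d\le n$.

(ii) Choose $L,r$ by Lemma 3.4 and $B,f$ by Lemma 3.5. A network is a placement of $m=nN$ probes, with $mB/k\le(1+\varepsilon)\alpha$. For each $j\in[B]$, replace every block by its $j$-th input. This gives $m$ valid views, since the blocks within a probe are disjoint.

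Suppose the incidences of $(u,i)$ are coordinated. Choose one close window for each of at least $2\varepsilon q$ labels. By Markov's inequality, in all but $2\varepsilon B$ columns at least half of these windows agree with that of $(u,i)$. In each such column the window of $(u,i)$ is popular.

Apply Lemma 3.4 to each column. A light input is the root of at most $q/\varepsilon$ pairs in that column. The number of coordinated incidences at light inputs is therefore at most $2\varepsilon mqB+\varepsilon mqB$. Thus $\kappa\le3\varepsilon mB/k$, and Lemma 3.5 finishes the proof. ∎

### E. The impossibility results

**Information**: Suppose $I^*$ or $I^*_{\rm reg}$ has a $\rho$-approximation with $\rho<e/(e-1)$. For each parameter choice take $R=\lceil(1+\varepsilon)\beta\rceil$. Since $\beta\ge1/\varepsilon$, we have $1-2\varepsilon\le\beta/R\le1$.

If $M$ halts, every parameter choice has a list $\tau$ on which the algorithm outputs at least $1-2\varepsilon$. If $M$ does not halt, some parameter choice makes all its outputs at most $\rho(1-1/e+O(\sqrt\varepsilon))$. Fix $\varepsilon$ so small that this is below $1-2\varepsilon$.

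Enumerate the parameter choices, and stop when $\mathcal T$ is empty or all the finitely many outputs are below $1-2\varepsilon$. This procedure stops exactly when $M$ does not halt. Running it alongside $M$ decides the halting problem, a contradiction. This proves Theorem 1.1(b).

**Capacity**: Let $\rho<\ln(1/(2D))/(1-2D)$. Choose rationals $0<D'<D$ and $0<\alpha_0<\ln(1/(2D))$ with $\rho<\alpha_0/(1-2D')$. Take $\varepsilon$ sufficiently small and $R=\lceil\beta/(1-2D')\rceil$.

If $M$ halts, the network of Proposition 3.6(i), with the other inputs guessed, has expected distortion $(1-\beta/R)/2\le D'+\varepsilon/2<D$. Every parameter choice thus has a list with

$$C_{\rm reg}(D)\ge\beta/(1-2D').$$

If $M$ does not halt, take the choice in Proposition 3.6(ii). Since $e^{-\alpha_0}/2>D$, networks of rate at least $\beta/\alpha_0$ have expected distortion exceeding $D$ by a fixed amount. So every list has

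$$C(D)\le\beta/\alpha_0.$$

A $\rho$-approximation of either capacity separates these cases, and the same enumeration decides the halting problem. This proves Theorem 1.2(b).

## IV. SOME RESULTS

**The loss of random networks is attained**: The same construction answers our first question, without using undecidability.

**Corollary 4.1:** *Let the inputs be uniform bits.*

*(a) For every $\delta>0$ there are a noiseless function and a degree $d$ with $I^*_{\rm reg}(c/d)\ge1-\delta$, for which the random regular network of degree $d$ has $\mathbb E I(V;Y)/k\le1-1/e+\delta$ for all large $k$.*

*(b) For $0<D<1/2$ and $1\le\rho<\ln(1/(2D))/(1-2D)$, there is a noiseless function with $C_{\rm reg}(D)>0$ for which random regular networks of any fixed rate at least $C_{\rm reg}(D)/\rho$ have expected distortion above $D$ for all large $k$.*

*Proof.* Use one generator and the rule that accepts everything. Take $L$ so large that the $L$-step lazy walk on $\mathbb Z$ has no atom of mass $2\varepsilon$ or more. Take $r=1$, and $B,f$ from Lemma 3.5. Apply the construction of Proposition 3.6(i) to a long cycle. All its probes have the pattern in which no two names coincide.

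Close windows share at least two inputs. In a random regular network, the expected number of pairs of measurements sharing two inputs is $O(1)$. Outside these pairs, close windows belong to the same probe, and their labels satisfy $a_i=a_{i'}$. Their incidences are then uncoordinated, by the choice of $L$. Hence $\mathbb E\kappa=O(1/k)$, and Lemma 3.5 gives the bounds of Proposition 3.6(ii) in expectation. Choose $R$ and $\varepsilon$ as in Section III-E. ∎

**Pooling designs**: Theorem 1.1(a) applies to the rare-allele screens that motivate [1], with ternary genotypes and any finite-valued readout that is independent across pools given the genotypes. In a large population, a random regular design collects at least 63% of the information available to any nonadaptive design with the same pool size and number of pools. With three times as many pools it collects at least 95% of that amount. These guarantees hold for every genotype distribution and every such noise law.

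**Scope of the thresholds**: The hard functions above have large arities and output alphabets. Our results do not prevent an exact formula for a particular function, such as the pooled sum. They show that a computable bound valid for all measurement functions cannot improve on the factor $e/(e-1)$ for information, or on the leading term $\ln(1/D)$ for capacity. The additive gap of $2\ln\ln(1/D)+O(1)$ between the two factors in Theorem 1.2 remains open.
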